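# The Exact Sample Size for the Oracle Property in Adaptive Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a rank-$r$ matrix can be estimated from $n$ noisy linear measurements at the dimension-free oracle rate $r^2/n$. With a design fixed in advance, no lower bound on the singular values suffices. With sequentially chosen measurements of the same total energy, the rate is attainable above a critical sample size $n_*$ and unattainable below it. We compute $n_*$ for every spectrum of fixed rank, as the value of an explicit quadratic program, and we find the local minimax error on both sides of $n_*$ with sharp constants. The answer depends on the multiplicities of the singular values as well as their sizes. If they are distinct, the oracle rate requires only that the smallest exceed $\sigma\sqrt{2\log m/n}$, whatever the rank. If they are equal, $r$ times as many samples are needed. A polynomial-time procedure attains these limits without knowing the singular values or their multiplicities.

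## 1 Introduction

An $m\times m$ matrix of rank $r$ can be estimated from $n$ Gaussian measurements with squared error of order $\sigma^2rm/n$, and this rate is minimax optimal (Candès and Plan, 2011; Negahban and Wainwright, 2011). An oracle that knows both singular subspaces has error of order $\sigma^2r^2/n$. In sparse regression the corresponding gap closes once the nonzero coefficients are large (Fan and Li, 2001).

Gui and Gu (2015) proposed that the same happens for matrices. They split the singular values at a threshold and argued that a nonconvex penalty estimates the large ones at the oracle rate. However, their equations (B.5) and (B.15) decompose a matrix into two diagonal blocks and omit the off-diagonal blocks, which rotate the singular subspaces. Proposition 3.4 below shows that no estimator has the claimed guarantee for matrix sensing with a nonadaptive design. Their question becomes meaningful again if measurements may depend on earlier responses: *for which singular values is the oracle rate attainable?*

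For sparse vectors, adaptivity improves the minimax error by at most a logarithmic factor (Arias-Castro et al., 2013). For low-rank models it helps much more. Lattimore and Hao (2021) and Huang et al. (2021) gain a power of the dimension in bandit problems, the latter using the noisy power method of Hardt and Price (2014). Their bounds are tight in the dimension up to logarithms. Simchowitz et al. (2018) prove that order $r\log m$ matrix-vector products are needed to find an $r$-fold spike. For general linear measurements, Kacham and Woodruff (2023) prove that $\Omega(\log m/\log\log m)$ rounds are needed when each round has $m^{2-\Omega(1)}$ measurements. None of these results locates the threshold for the oracle rate or describes its dependence on the spectrum.

In this paper we do both. Suppose that the distinct nonzero singular values are $\mu_1>\dots>\mu_p$, with multiplicities $k_1,\dots,k_p$. The critical sample size is
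$$
n_*=2\sigma^2\log m\cdot\max_{c\ge0}\Big\{2\sum_j\frac{c_j}{\mu_j}-\sum_{i,j}\frac{2c_ic_j}{k_i+k_j}\Big\}.
$$
For square matrices and $n>n_*$, the best possible error is asymptotic to $4\sigma^2r^2/(n-n_*)$. For $n<n_*$ it is larger by a factor of order $\log m$, and we compute it as well.

The upper bound uses one sequence of measurements to amplify singular directions with different singular values simultaneously. Related effects appear in single-vector Krylov methods (Meyer et al., 2024) and in linear feedback codes (Elia, 2004). The lower bound tracks the growth of an overlap matrix, as in Simchowitz et al. (2018). We reduce an arbitrary measurement strategy to a nilpotent matrix and then prove a multi-point version of Carleman's (1921) resolvent inequality. That step uses quadrature domains (Aharonov and Shapiro, 1976; Sakai, 1982).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

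**Notation.** Matrices have size $m_1\times m_2$. We put $m=\min\{m_1,m_2\}$, $M=\max\{m_1,m_2\}$, $N=m_1m_2$, $L=\log m$ and $d=r(m_1+m_2-r)$. Singular values are $\gamma_1(\cdot)\ge\gamma_2(\cdot)\ge\cdots$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For a projection $P$ we write $P^\perp=I-P$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Low-rank Matrix Estimation with Adaptive Measurements

### 2.1 The Observation Model

We observe
$$
y_t=\langle X_t,\Theta^*\rangle+\epsilon_t\quad(t=1,\dots,n),\qquad \sum_{t=1}^n\|X_t\|_F^2\le nN, \tag{2.1}
$$
where the $\epsilon_t$ are independent $N(0,\sigma^2)$. Each $X_t$ may depend on $y_1,\dots,y_{t-1}$ and on independent randomness. The budget $nN$ is the expected energy of the standard Gaussian design. A *procedure* is such a design together with an estimator $\widehat\Theta$.

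### 2.2 The Critical Sample Size

For $\mu\in(0,\infty)^p$ and $k\in[0,\infty)^p$, define
$$
\mathcal T(\mu,k)=\min\Big\{\int_0^\infty\phi(u)^2du:\ \int_0^\infty\phi(u)e^{-k_ju/2}du\ge\frac1{\mu_j}\ \text{ whenever }k_j>0\Big\}, \tag{2.2}
$$
and put $n_*(\mu,k)=2\sigma^2L\,\mathcal T(\mu,k)$. The program in the introduction is the dual of (2.2). If $c\ge0$ solves the dual, the minimizer of (2.2) and its transform are
$$
\phi(u)=\sum_jc_je^{-k_ju/2},\qquad f(s)=\int_0^\infty\phi(u)e^{-su/2}du=\sum_j\frac{2c_j}{s+k_j}. \tag{2.3}
$$

**Example 2.1** (Equal Multiplicities)**.** If every $k_j$ equals $k_0$, then $\mathcal T=k_0/\mu_p^2$.

**Example 2.2** (One Double Singular Value)**.** If $k=(2,1)$, then
$$
\mathcal T=\begin{cases}2/\mu_1^2,&\mu_1/\mu_2\le4/3,\\ 18/\mu_1^2-24/(\mu_1\mu_2)+9/\mu_2^2,&4/3\le\mu_1/\mu_2\le3/2,\\ 1/\mu_2^2,&\mu_1/\mu_2\ge3/2.\end{cases}
$$

### 2.3 The Proposed Estimator

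The inputs are $\sigma$, $r$, $p$, the tolerance $\delta$ of Assumption 3.1, and a small constant $\eta\in(0,1/10)$. Put
$$
\nu=\sigma\sqrt{2rL/n},\qquad \delta'=\delta+L^{-1/5},\qquad D=\big\lceil L/\sqrt{\log(1/\delta')}\,\big\rceil .
$$
Choose a step size $h\to0$ with $h\ge1/L$ and $rML/h=o(n)$. Let
$$
H=\frac1\nu\begin{pmatrix}0&\Theta^*\\ \Theta^{*\top}&0\end{pmatrix}.
$$

A *query* at $x=(x',x'')\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ consists of the $m_1+m_2$ measurements $(\sigma/\nu)e_ix''^\top$ and $(\sigma/\nu)x'e_i^\top$. After division by $\sigma$ it returns $Hx+g$, where $g$ is a fresh standard Gaussian vector. We count energy in units of $2\sigma^2N/\nu^2$. The budget is then $rL$, and the query costs
$$
\tfrac12\big(|x'|^2/m_1+|x''|^2/m_2\big). \tag{2.4}
$$
To *apply* a polynomial $\chi(x)=\sum_{i=1}^ba_ix^i$ to a vector $z$, set $v_0=0$ and obtain $v_i$ by querying $v_{i-1}+a_{b+1-i}z$. The result is $v_b=\chi(H)z+\sum_{i=1}^bH^{b-i}g_i$.

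**Step 1 (Pilot).** For $b=1,\dots,2p-1$, draw a standard Gaussian $z$, apply $x^{2b-1}$ to get $v$, and measure $z^\top Hv$ using the two matrices $(\sigma/\nu)z'v''^\top$ and $(\sigma/\nu)v'z''^\top$. Average $\lceil\sqrt L\rceil$ repetitions and divide by $2r$. Find the probability vector $\hat\pi$ and the values $\hat\theta_1>\dots>\hat\theta_p>0$ whose moments $\sum_j\hat\pi_j\hat\theta_j^{2b}$ match these averages.

Put $\bar q_j=\lfloor(1+\eta)r\hat\pi_j\rfloor$. Choose integers $q_j\in\{0\}\cup[\eta r,\bar q_j]$ that maximize $\sum_jq_j\hat\theta_j^2$ subject to $\mathcal T(\hat\theta,q/r)\le1-\sqrt\eta$. Call level $j$ *active* if $q_j>0$.

**Step 2 (Shared amplification).** Let $\phi$ and $f$ be given by (2.3) for $\mathcal T(\hat\theta,q/r)$. For active $j$, let $s_j\ge q_j/r$ solve $f(s_j)=1/\hat\theta_j$. Let $\chi_j$ be the polynomial of degree $2p$ that equals $1$ at $\hat\theta_j$ and vanishes at the other points of $\{0,\pm\hat\theta_1,\dots,\pm\hat\theta_p\}$. Let $C_0$ be one plus the sum of the absolute coefficients of all the $\chi_j$. Set
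$$
n_0=\lceil r/\eta^2\rceil,\quad t_0=\Big\lfloor\frac{rL}{hn_0}\Big\rfloor,\quad \tau=ht_0,\quad b_t=h\phi(ht),\quad \kappa_j=C_0^{-D}e^{-\tau(s_j-(1-\eta)q_j/r)/2}.
$$
Give level $j$ a list of $q_j$ independent standard Gaussian vectors, called *probes*. Repeat the following pass $n_0$ times.

1. Take the next probe, in cyclic order, from each active level. Let $z_0$ be their average.
2. For $t=1,\dots,t_0$, obtain $z_t$ by querying $\sum_{s=0}^{t-1}b_{t-s}z_s$.
3. For each active $j$, replace the probe taken from level $j$ by the result of applying $\kappa_j\chi_j^D$ to $z_{t_0}$.

**Step 3 (Subspace iteration).** For each active $j$, start from an orthonormal basis of its probes. An iteration at precision $\omega$ multiplies each basis vector by $C_1\sqrt M/\omega$, applies $\chi_j$, and orthonormalizes. Here $C_1=4\sum_{i=0}^{2p-1}(2\hat\theta_1)^i$. Run $\lceil2\eta L\rceil$ iterations with $\omega=1/10$, and then $\lceil\log L\rceil$ with $\omega=L^{-1/3}$.

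Let $\Pi$ project onto the span of the $\mathbb R^{m_2}$-components of all the final vectors. Query an orthonormal basis of this span, scaled by $L^{1/3}\sqrt M$, and rescale the responses to obtain an unbiased estimate $\widetilde\Theta$ of $\Theta^*\Pi$.

**Step 4 (Refitting).** If $q\ne\bar q$, return $\widetilde\Theta$. Otherwise let $P$ and $Q$ project onto its leading $r$ left and right singular vectors. Divide the remaining energy equally over an orthonormal basis of the $d$-dimensional space $\{Z:P^\perp ZQ^\perp=0\}$. Return the least squares estimate in this space, based on these last measurements.

The procedure returns $0$ if a step is undefined, if no level is active, or if a measurement would violate (2.1). For fixed $p$ and $\eta$ it runs in polynomial time.

## 3 Main Theory

We work with all matrices whose spectrum is close to a given profile. The singular vectors are arbitrary.

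**Assumption 3.1.** As $m\to\infty$, the following hold.

(i) $M/m$ is bounded, $\log r=o(L)$ and $n/(rML)\to\infty$.

(ii) $\mu_j=\theta_j\nu$, where $p$ and $\theta_1>\dots>\theta_p>0$ are fixed.

(iii) The integers $k_j$ sum to $r$, and $k_j/r\to\pi_j>0$.

(iv) $m^{-1/3}\le\delta\to0$.

Let $\mathcal M$ be the set of rank-$r$ matrices with $k_j$ singular values in $[(1-\delta)\mu_j,(1+\delta)\mu_j]$ for each $j$. For fixed rank, every profile is allowed, and condition (ii) only places it on the scale at which the transition occurs. We write $n_*=n_*(\mu,k)$. The ratio $n_*/n$ converges to $t_*=\mathcal T(\theta,\pi)$.

### 3.1 Results for a General Spectrum

The first result says how much of the matrix can be learned. Define
$$
\mathcal E(x)=\min\Big\{\sum_j(k_j-k_j')\mu_j^2:\ k'\in\mathbb Z^p,\ 0\le k'\le k,\ n_*(\mu,k')\le x\Big\}.
$$

**Theorem 3.2** (Exact Error for General Singular Values)**.** Suppose Assumption 3.1 holds, and fix $\varepsilon>0$.

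(a) For all sufficiently small $\eta$, the proposed estimator satisfies
$$
\sup_{\Theta^*\in\mathcal M}\mathbb P\Big(\|\widehat\Theta-\Theta^*\|_F^2>\mathcal E\big((1-\varepsilon)n\big)+\varepsilon r\nu^2\Big)\to0 .
$$

(b) Every procedure satisfies
$$
\sup_{\Theta^*\in\mathcal M}\mathbb P\Big(\|\widehat\Theta-\Theta^*\|_F^2\ge\mathcal E\big((1+\varepsilon)n\big)-\varepsilon r\nu^2\Big)\to1 .
$$

Note that $\|\Theta^*\|_F^2\asymp r\nu^2=2\sigma^2r^2L/n$. If $t_*>1$, a constant fraction of the matrix is therefore lost, and the error is of order $\log m$ times the oracle rate. If $t_*<1$, the error has smaller order, and the next theorem identifies it.

**Theorem 3.3** (Oracle Property)**.** Suppose Assumption 3.1 holds with $t_*<1$, and put
$$
\mathcal R=\frac{\sigma^2d^2}{m_1m_2\,(n-n_*)}.
$$
Fix $\varepsilon>0$.

(a) For all sufficiently small $\eta$, the proposed estimator satisfies $\sup_{\mathcal M}\mathbb P\big(\|\widehat\Theta-\Theta^*\|_F^2>(1+\varepsilon)\mathcal R\big)\to0$.

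(b) Every procedure satisfies $\sup_{\mathcal M}\mathbb P\big(\|\widehat\Theta-\Theta^*\|_F^2\ge(1-\varepsilon)\mathcal R\big)\to1$.

When (a) and (b) hold for a quantity $\mathcal R$, we call it the *minimax error*. An oracle that is given the tangent space of the rank-$r$ matrices at $\Theta^*$, and fits least squares on it with an optimal design, has error $\sigma^2d^2/(m_1m_2n)$. Thus not knowing this space costs $n_*$ samples.

Adaptivity is essential. The following is a variant of the lower bound of Candès and Plan (2011) that allows arbitrarily large singular values.

**Proposition 3.4.** Suppose the $X_t$ are chosen before any response is seen, with $\mathbb E\sum_t\|X_t\|_F^2\le nN$, and that $M$ exceeds a universal constant. For every $\gamma>0$ and every estimator, there is a rank-$r$ matrix with $\gamma_r(\Theta^*)\ge\gamma$ such that $\|\widehat\Theta-\Theta^*\|_F^2\ge\sigma^2rM/(40n)$ with probability at least $1/2$.

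### 3.2 Results for Specific Examples

In this subsection $r$ is fixed, Assumption 3.1 holds, and $\lambda=\sigma\sqrt{2\log m/n}$.

**Corollary 3.5** (Distinct Singular Values)**.** Suppose every $k_j=1$ and no $\mu_j$ equals $\lambda$. The minimax error is
$$
\frac{\sigma^2d^2}{m_1m_2n\,(1-\lambda^2/\mu_r^2)}\quad\text{if }\mu_r>\lambda,\qquad\qquad\sum_{j:\,\mu_j<\lambda}\mu_j^2\quad\text{if }\mu_r<\lambda .
$$

**Remark 3.6.** This is a split into large and small singular values of the kind sought by Gui and Gu (2015). The threshold does not depend on the rank. To first order, the samples needed to find the weakest component suffice to find all the others too.

**Corollary 3.7** (Equal Singular Values)**.** Suppose $p=1$ and $\mu_1^2/\lambda^2$ is not an integer. The minimax error is
$$
\frac{\sigma^2d^2}{m_1m_2n\,(1-r\lambda^2/\mu_1^2)}\quad\text{if }\mu_1>\sqrt r\lambda,\qquad\qquad\big(r-\lfloor\mu_1^2/\lambda^2\rfloor\big)\mu_1^2\quad\text{if }\mu_1<\sqrt r\lambda .
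$$

**Remark 3.8.** No condition on the smallest singular value alone characterizes the oracle property. Lowering $r$ equal singular values by distinct amounts of at most one percent divides $n_*$ by at least $0.98r$.

## 4 Conclusions

We found the exact sample size at which adaptive measurements attain the oracle rate, and the exact minimax error above and below it. The results are asymptotic and hold in probability. They cover rank $m^{o(1)}$ with a fixed number of singular value clusters, and they require freedom to design the measurements, so they do not apply to entrywise sampling. We leave open polynomially growing rank, and the transition between distinct and equal singular values when the gaps are polynomially small.

## A Background

The minimizer in (2.2) is the shortest vector in a nonempty intersection of finitely many half-spaces. The Karush–Kuhn–Tucker conditions give (2.3), with $f(k_j)=1/\mu_j$ whenever $c_j>0$, and
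$$
\mathcal T(\mu,k)=\sum_{i,j}\frac{2c_ic_j}{k_i+k_j}. \tag{A.1}
$$
Indices with $k_j=0$ are omitted. Since $\phi\ge0$, the function $\mathcal T$ is nondecreasing in $k$ and nonincreasing in $\mu$. A change of variables gives $\mathcal T(a\mu,bk)=b\,\mathcal T(\mu,k)/a^2$. Hence multiplying the arguments by factors $1+o(1)$ multiplies $\mathcal T$ by $1+o(1)$.

We use three standard facts.

1. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.
2. A nonnegative martingale with mean one ever exceeds $e^x$ with probability at most $e^{-x}$ (Ville).
3. The eigenvalues $z_i$ of a complex matrix $K$ satisfy $\sum_i|z_i|^2\le\|K\|_F^2$ (Schur).

Constants $C$ may depend on $\theta$, $\pi$ and the bound on $M/m$, but not on $\eta$.

## B Proof of the Main Results

### B.1 Proof of Theorems 3.2(b) and 3.3(b)

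Let $\Gamma=\operatorname{diag}(\theta_1I_{k_1},\dots,\theta_pI_{k_p})$. For an $r\times r$ matrix $A$, write $A_{[j]}$ for its $j$th diagonal block. Draw $\Theta^*=\nu U\Gamma V^\top/\sqrt N$, where $U\in\mathbb R^{m_1\times r}$ and $V\in\mathbb R^{m_2\times r}$ are independent standard Gaussian matrices. Then $\Theta^*\in\mathcal M$ w.h.p., so it suffices to prove the bounds under this prior.

After rescaling $X_t$ and $y_t$, the model is
$$
y_t=\langle X_t,U\Gamma V^\top\rangle+N(0,1),\qquad\sum_t\|X_t\|_F^2\le T:=2rL .
$$
Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ responses. Given $V$, the responses are linear in $U$. So given $(\mathcal F_t,V)$, the matrix $U$ is Gaussian with some mean $\widehat U_t$ and with precision operator $I+\sum_{s\le t}(X_sV\Gamma)\otimes(X_sV\Gamma)$. Put
$$
A_t^0=m_1I-\mathbb E\big[(U-\widehat U_t)^\top(U-\widehat U_t)\mid\mathcal F_t,V\big].
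$$
Define $\widehat V_t$ and $B^0_t$ symmetrically, by conditioning on $(\mathcal F_t,U)$.

Repeated measurements in one direction carry little new information. To discount them, define
$$
R_t=\Big(I+L\sum_{s\le t}X_sX_s^\top\Big)^{-1},\qquad R_t'=\Big(I+L\sum_{s\le t}X_s^\top X_s\Big)^{-1},
$$
$$
F_t=R_t^{1/2}X_tV,\qquad G_t=R_t'^{1/2}X_t^\top U .
$$
With $a=rL^4=m^{o(1)}$, put
$$
A_t=aI+\sum_{s\le t}\Gamma F_s^\top F_s\Gamma,\qquad B_t=aI+\sum_{s\le t}\Gamma G_s^\top G_s\Gamma, \tag{B.1}
$$
$$
J=\sum_t\operatorname{tr}(F_tB_{t-1}^{-1}F_t^\top)+\sum_t\operatorname{tr}(G_tA_{t-1}^{-1}G_t^\top). \tag{B.2}
$$
Finally, let $\psi_i(A)=m_iA(m_iI+A)^{-1}$ for $i=1,2$. The following three lemmas are proved in Appendix D.

**Lemma B.1.** For all $t$, we have $A_t^0\preceq\psi_1(A_t)+2rL^2I$. With high probability, $\widehat U_t^\top\widehat U_t\preceq(1+o(1))\psi_1(A_t)$ for all $t$ simultaneously. The same statements hold for $B_t^0$, $\widehat V_t$ and $\psi_2(B_t)$.

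**Lemma B.2.** Put $\alpha_1=\sum_t\|F_t\|_F^2/m_2$ and $\alpha_2=\sum_t\|G_t\|_F^2/m_1$. With high probability,
$$
J+\alpha_1+\alpha_2\le(1+o(1))T .
$$

**Lemma B.3.** Let $F_t$ and $G_t$ be arbitrary real matrices with $r$ columns, and define $A_t$, $B_t$, $J$ by (B.1) and (B.2). If $\ell_j=\log\det\big((A_n)_{[j]}/a\big)$, then
$$
J\ge2\mathcal T(\theta,\ell)-4r/\theta_p^2 .
$$

Let $k_j'$ be the number of eigenvalues of $(A_n)_{[j]}$ that are at least $m/L$. Since $A_n\succeq aI$, we have $\ell_j\ge(1-o(1))Lk_j'$. Lemmas B.2 and B.3 give, w.h.p.,
$$
\frac{n_*(\mu,k')}{n}+\frac{\alpha_1+\alpha_2}{T}\le1+o(1). \tag{B.3}
$$

We now convert (B.3) into error bounds. Put
$$
D_1=m_1(I+A_n/m_1)^{-1}=m_1I-\psi_1(A_n),\qquad D_2=m_2(I+B_n/m_2)^{-1}.
$$
Given $(\mathcal F_n,V)$, the matrix $\Delta=U-\widehat U_n$ is centered Gaussian with covariance at most $I$. So each entry of $\Delta^\top\Delta$ has conditional variance at most $2m_1$. If $\Pi_1$ is an $(\mathcal F_n,V)$-measurable projection of corank at most $2r$, then also $\mathbb E\|\Pi_1^\perp\Delta\|_F^2\le2r^2$. By Markov's inequality and Lemma B.1, w.h.p.,
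$$
\Delta^\top\Pi_1\Delta\succeq D_1-m^{2/3}I . \tag{B.4}
$$
The symmetric statement holds for $V-\widehat V_n$ and $D_2$.

Let $Z=\sqrt N\widehat\Theta/\nu$ and $\Lambda=\|Z-U\Gamma V^\top\|_F^2$, so that the error is $\nu^2\Lambda/N$. Let $P_U$ and $P_V$ project onto the columns of $U$ and $V$. Write $ZP_V=\widetilde U\Gamma V^\top$ and $P_UZ=U\Gamma\widetilde V^\top$. Then $\widetilde U$ is $(\mathcal F_n,V)$-measurable and $\widetilde V$ is $(\mathcal F_n,U)$-measurable. With high probability,
$$
\begin{aligned}
\Lambda&\ge\|(Z-U\Gamma V^\top)P_V\|_F^2+\|P_UZP_V^\perp\|_F^2\\
&\ge(1-o(1))\big(m_2\|(\widetilde U-U)\Gamma\|_F^2+m_1\|P_V^\perp\widetilde V\Gamma\|_F^2\big).
\end{aligned}\tag{B.5}
$$
Let $\Pi_1$ project onto the orthogonal complement of the columns of $\widetilde U$ and $\widehat U_n$. Then (B.4) gives
$$
\|(\widetilde U-U)\Gamma\|_F^2\ge\operatorname{tr}(\Gamma D_1\Gamma)-Crm^{2/3}. \tag{B.6}
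$$

*Proof of Theorem 3.2(b).* A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Hence $\operatorname{tr}(D_1)_{[j]}\ge m_1(k_j-k_j')/(1+1/L)$. By (B.5) and (B.6), w.h.p.,
$$
\|\widehat\Theta-\Theta^*\|_F^2\ge\sum_j(k_j-k_j')\mu_j^2-o(r\nu^2). \tag{B.7}
$$
By (B.3), $k'$ is feasible in the definition of $\mathcal E((1+\varepsilon)n)$. ∎

*Proof of Theorem 3.3(b).* We may work on the event that the error is at most $\mathcal R$, on which $\Lambda\le CNr/L$. Then (B.7) forces $k_j'=(1-o(1))k_j$ for all $j$. So (B.3) gives
$$
\alpha_1+\alpha_2\le(1-t_*+o(1))T. \tag{B.8}
$$
By (B.1), $\operatorname{tr}(\Gamma^{-1}D_1^{-1}\Gamma^{-1})\le m_2(\alpha_1+Cr)/m_1^2$. The Cauchy–Schwarz inequality and (B.6) yield
$$
m_2\|(\widetilde U-U)\Gamma\|_F^2\ge(1-o(1))\frac{r^2m_1^2}{\alpha_1+Cr}.
$$
The remainder in (B.6) is negligible here because $\alpha_1\le CrL$.

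For the second term of (B.5), write $P_V^\perp\widetilde V=\widetilde V-VS$ with $S\in\mathbb R^{r\times r}$. Since $\Lambda\ge\|U\Gamma(S-I)^\top V^\top\|_F^2$, we have $\|S-I\|_F^2\le Cr/L$, and so $\operatorname{tr}S=(1+o(1))r$. Project away the columns of $\widetilde V$ and $\widehat V_n$, and use the symmetric form of (B.4). This gives
$$
\|P_V^\perp\widetilde V\Gamma\|_F^2+Crm^{2/3}\ge\operatorname{tr}(\Gamma S^\top D_2S\Gamma)\ge\frac{(\operatorname{tr}S)^2}{\operatorname{tr}(\Gamma^{-1}D_2^{-1}\Gamma^{-1})}\ge\frac{(1-o(1))r^2m_2^2}{m_1(\alpha_2+Cr)} .
$$
Therefore
$$
\Lambda\ge(1-o(1))r^2\Big(\frac{m_1^2}{\alpha_1+Cr}+\frac{m_2^2}{\alpha_2+Cr}\Big)\ge(1-o(1))\frac{r^2(m_1+m_2)^2}{\alpha_1+\alpha_2+2Cr}.
$$
Insert (B.8) and $T=n\nu^2/\sigma^2$ to get $\nu^2\Lambda/N\ge(1-o(1))\mathcal R$. ∎

### B.2 Proof of Theorems 3.2(a) and 3.3(a)

We analyze the procedure without its budget cutoff and check that w.h.p. the cutoff is not reached. All estimates are uniform over $\mathcal M$. For fixed $\eta$, the number of measurements is $O(rML/h)=o(n)$.

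The $k_j$ eigenvalues of $H$ near $\theta_j$ form *level $j$*. Let $P_j$ project onto their eigenspace. The remaining eigenvalues are zero or lie near some $-\theta_j$.

**Analysis of Step 1.** One repetition costs $O(1)$ in expectation. It has mean $\operatorname{tr}H^{2b}$ and variance $O(r)$. So the step costs $o(rL)$, and it estimates $\sum_j(k_j/r)\theta_j^{2b}$ within $C\delta'$, w.h.p.

A probability measure with $p$ atoms is determined by its first $2p-1$ moments. The inverse map is locally Lipschitz, because the Jacobian of the moment map is a confluent Vandermonde matrix with columns scaled by nonzero weights. Hence w.h.p.
$$
|\hat\theta_j-\theta_j|\le C\delta',\qquad k_j\le\bar q_j\le(1+2\eta)k_j. \tag{B.9}
$$
We condition on such an outcome and put $k_j'=\min\{k_j,q_j\}$.

**Analysis of Step 2.** The following lemma is proved in Section D.4.

**Lemma B.4.** For sufficiently small $\eta$, w.h.p. Step 2 costs at most $(\mathcal T(\hat\theta,q/r)+o(1))rL$. Moreover, for each active $j$, the span of its final probes contains a $k_j'$-dimensional subspace on which $|P_jv|\ge m^{-2\eta}|v|$.

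**Analysis of Step 3.** This is a noisy power argument, as in Hardt and Price (2014). By (B.9), $\|\chi_j(H)-P_j\|_2\le C\delta'$, and $\chi_j(H)$ commutes with $P_j$. An iteration replaces the basis $Y$ by a basis for the columns of $\chi_j(H)Y+E$. With high probability, in all iterations, $\|E\|_2\le\omega$ and $\|P_jE\|_2\le m^{-1/3}$.

Follow the subspace of Lemma B.4 under the maps $v\mapsto v^+=\chi_j(H)v+EY^\top v$. Let $\xi$ be the maximum of $|P_j^\perp v|/|P_jv|$ on it. While $\xi\le m^{2\eta}$, we have
$$
|P_jv^+|\ge\tfrac12|P_jv|,\qquad|P_j^\perp v^+|\le\big(C\delta'\xi+\omega(1+\xi)\big)|P_jv| .
$$
So the dimension is preserved and $\xi^+\le\xi/e+2\omega$. At the end, $\xi\le CL^{-1/3}$. An iteration costs at most $Cr/\omega^2$, so the whole step costs at most $C\eta rL$.

The eigenvectors of level $j$ are $(u_i,v_i)/\sqrt2$, where $u_i$ and $v_i$ are singular vectors of $\Theta^*$. Thus $\Pi^\perp$ has norm at most $CL^{-1/3}$ on a $k_j'$-dimensional subspace of the $j$th right singular space. Also $\widetilde\Theta-\Theta^*\Pi$ has rank at most $2r$ and, w.h.p., spectral norm at most $C\nu L^{-1/3}$. It follows that
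$$
\|\widetilde\Theta-\Theta^*\|_F^2\le\sum_j(k_j-k_j')\mu_j^2+o(r\nu^2), \tag{B.10}
$$
and that $\|\widetilde\Theta-\Theta^*\|_2\le C\nu L^{-1/3}$ when $q=\bar q$.

**Analysis of Step 4.** The unused fraction of the budget is
$$
w\ge1-\mathcal T(\hat\theta,q/r)-C\eta\ge\sqrt\eta-C\eta>0 .
$$
Suppose $q=\bar q$. Both $\|P^\perp\Theta^*\|_2$ and $\|\Theta^*Q^\perp\|_2$ are at most $2\|\widetilde\Theta-\Theta^*\|_2$. Using the pseudoinverse, write $P^\perp\Theta^*Q^\perp=(P^\perp\Theta^*)(\Theta^*)^+(\Theta^*Q^\perp)$. This gives
$$
\|P^\perp\Theta^*Q^\perp\|_F^2\le Cr\nu^2L^{-4/3}=o(\sigma^2r^2/n).
$$
Each of the $d$ fitted coordinates has an independent Gaussian error of variance $\sigma^2d/(wnN)$. So w.h.p.
$$
\|\widehat\Theta-\Theta^*\|_F^2=(1+o(1))\frac{\sigma^2d^2}{wnN}. \tag{B.11}
$$

*Proof of Theorem 3.3(a).* By (B.9), $\mathcal T(\hat\theta,\bar q/r)\le(1+3\eta)t_*$. For small $\eta$ the vector $\bar q$ is therefore feasible in Step 1, so $q=\bar q$ and $w\ge1-t_*-C\eta$. Now apply (B.11). ∎

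*Proof of Theorem 3.2(a).* If $q=\bar q$, the error is $o(r\nu^2)$ by (B.11). Otherwise, take a minimizer in the definition of $\mathcal E((1-\varepsilon)n)$ and replace its entries below $\eta r$ by zero. For small $\eta$ this vector is feasible in Step 1. The optimality of $q$ and (B.9) give
$$
\sum_j(k_j-k'_j)\mu_j^2\le\mathcal E\big((1-\varepsilon)n\big)+C\eta r\nu^2 .
$$
Now apply (B.10). ∎

### B.3 Proof of Proposition 3.4

Assume $m_1=M$. Draw $\Theta^*=sUV^\top$, where $U$ is standard Gaussian and $V$ is a uniformly random $m\times r$ matrix with orthonormal columns. Reveal $V$ to the estimator.

We have $\mathbb E\sum_t\|X_tV\|_F^2\le nMr$. So for large $s$, with probability at least $3/4$, the posterior precision of $sU$ has trace at most $5nMr/\sigma^2$. In that case at least half of the $Mr$ eigenvalues of the posterior covariance are at least $\sigma^2/(10n)$. Then $\|\widehat\Theta V-sU\|_F^2$, which is at most the error, stochastically dominates $\sigma^2\chi^2_{\lceil Mr/2\rceil}/(10n)$.

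This variable exceeds $\sigma^2rM/(40n)$ with probability tending to one as $M\to\infty$. Finally, $\mathbb P(\gamma_r(\Theta^*)\ge\gamma)\to1$ as $s\to\infty$. ∎

## C Proof of the Results for Specific Examples

If all nonzero $k_j$ equal $k_0$, the constraints in (2.2) reduce to the one with the smallest $\mu_j$. The Cauchy–Schwarz inequality then gives Example 2.1.

In Example 2.2, the Gram matrix $(2/(k_i+k_j))$ has inverse $\begin{pmatrix}18&-12\\-12&9\end{pmatrix}$. The unconstrained maximizer of the dual is nonnegative exactly when $4/3\le\mu_1/\mu_2\le3/2$. Otherwise one multiplier vanishes, and $\mathcal T=\max\{2/\mu_1^2,1/\mu_2^2\}$.

In Corollary 3.5, a nonzero $k'\le k$ has $n_*(\mu,k')/n=\lambda^2/\min\{\mu_j^2:k_j'=1\}$. In Corollary 3.7, $n_*(\mu,k')/n=k'\lambda^2/\mu_1^2$. In both cases $\mathcal E((1\pm\varepsilon)n)=\mathcal E(n)$ for small $\varepsilon$, because ties are excluded. The corollaries now follow from Theorems 3.2 and 3.3. ∎

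## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

Let $\mathcal C$ be the covariance operator of $U$ given $(\mathcal F_t,V)$. For any matrices $Y$ and $Y'$,
$$
\langle Y,\mathcal CY\rangle\ge2\langle Y,Y'\rangle-\langle Y',\mathcal C^{-1}Y'\rangle .
$$
Take $Y=e_iw^\top$ and $Y'=R_te_iw'^\top$ with $w,w'\in\mathbb R^r$, and sum over $i\le m_1$. Since $R_t^2\preceq R_t\preceq R_s$ for $s\le t$, we get
$$
m_1|w|^2-w^\top A_t^0w\ge(\operatorname{tr}R_t)\big(|w|^2-|w-w'|^2\big)-w'^\top A_tw' .
$$
Now $0\le m_1-\operatorname{tr}R_t\le LT=2rL^2$, and $\min_{w'}\{m_1|w-w'|^2+w'^\top A_tw'\}=w^\top\psi_1(A_t)w$. This proves the first claim.

For the second, fix a unit vector $w$ and put $\beta=1/L$. Given $(\mathcal F_t,V)$, we have $Uw\sim N(\widehat U_tw,S_t)$, where $S_t\preceq I$ and $\operatorname{tr}(I-S_t)=w^\top A_t^0w$. The mean-one martingale $(1-\beta)^{m_1/2}\,\mathbb E[e^{\beta|Uw|^2/2}\mid\mathcal F_t,V]$ is at least
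$$
\det\Big(I+\frac\beta{1-\beta}(I-S_t)\Big)^{-1/2}e^{\beta|\widehat U_tw|^2/2}\ge\exp\Big(\frac\beta2w^\top Y_tw\Big),\qquad Y_t:=\widehat U_t^\top\widehat U_t-\frac{A_t^0}{1-\beta}.
$$
Apply Ville's inequality on a $1/M$-net of the unit sphere with at most $(3M)^r$ points. With high probability, $w^\top Y_tw\le CrL^2$ on the net for all $t$. Since $Y_t\succeq-2MI$,
$$
\lambda_{\max}(Y_t)\le CrL^2+\frac2M\max\{\lambda_{\max}(Y_t),2M\}.
$$
Hence $Y_t\preceq CrL^2I$. The second claim follows from the first, because $\psi_1(A_t)\succeq(a/2)I$ and $a=rL^4$. ∎

### D.2 Proof of Lemma B.2

Put $\Psi_t=\psi_2(B_{t-1})^{-1}=B_{t-1}^{-1}+I/m_2$. The first sum in (B.2), added to $\alpha_1$, equals $\sum_t\|R_t^{1/2}X_tV\Psi_t^{1/2}\|_F^2$. We split
$$
V=(I-R_t')\widehat V_{t-1}+R_t'\widehat V_{t-1}+(V-\widehat V_{t-1})
$$
and bound the corresponding sum of squares for each term.

**First term.** By Lemma B.1, w.h.p. $\|\widehat V_{t-1}\Psi_t^{1/2}\|_2\le1+o(1)$ for all $t$. So this term contributes at most $(1+o(1))T_1$, where
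$$
T_1=\sum_t\|R_t^{1/2}X_t(I-R_t')^{1/2}\|_F^2 .
$$

**Second term.** Put $\bar B_t=aI+B_t^0$ and $\Phi_t=\widehat V_t\bar B_t^{-1}\widehat V_t^\top$. Lemma B.1 gives $\Psi_t\preceq4\bar B_{t-1}^{-1}$. The resolvent identity gives $LR_t'X_t^\top X_tR_t'\preceq R'_{t-1}-R_t'$. Since $\Phi_0=0$, summation by parts bounds the contribution by
$$
\frac4L\sum_t\operatorname{tr}\big((R'_{t-1}-R'_t)\Phi_{t-1}\big)\le\frac4L\sum_t\operatorname{tr}\big(R_t'(\Phi_t-\Phi_{t-1})\big).
$$
Given $(\mathcal F_{t-1},U)$, both $R_t'$ and $\bar B_t$ are known. The increment $\widehat V_t-\widehat V_{t-1}$ is conditionally centered, with expected Gram matrix $\bar B_t-\bar B_{t-1}\succeq0$. Therefore the $t$th summand on the right has conditional expectation at most
$$
\operatorname{tr}\big(\bar B_t^{-1}(\bar B_t-\bar B_{t-1})\big)\le\log\det\bar B_t-\log\det\bar B_{t-1}.
$$
The expected contribution is thus at most $(4r/L)\log(1+m_2/a)\le Cr$.

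**Third term.** We have $\Psi_t\preceq(2/a)I$, and the conditional covariance of $V$ is at most $I$. So the expected contribution is at most $2rT/a\le Cr$.

By the inequalities of Markov and Minkowski, the whole sum is w.h.p. at most $T_1+o(T)$. Symmetrically, the second sum in (B.2), added to $\alpha_2$, is w.h.p. at most $T_2+o(T)$, where $T_2=\sum_t\|(I-R_t)^{1/2}X_tR_t'^{1/2}\|_F^2$. Finally,
$$
T_1+T_2\le\sum_t\big(\|R_t^{1/2}X_t\|_F^2+\|(I-R_t)^{1/2}X_t\|_F^2\big)\le T.\qquad∎
$$

### D.3 Proof of Lemma B.3

We first prove the inequality that produces the function $\mathcal T$. Let $\mathbb H$ be the open right half-plane, and let $dA$ denote area measure.

**Lemma D.1.** Let $\rho$ be a finite positive measure of compact support in $\mathbb C$, and put $u(w)=\int\log|1-z/w|\,d\rho(z)$. Suppose $u\ge0$ on $\mathbb H$ and $u(1/\theta_j)\ge\ell_j\ge0$ for all $j$. Then
$$
\frac1\pi\int_{\mathbb H}u\,dA\ge\mathcal T(\theta,\ell).
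$$

*Proof.* We may assume $\ell\ne0$. Take $f(s)=\sum_j2c_j/(s+\ell_j)$ from (2.3), and keep only the indices with $c_j>0$. For these, $w_j:=f(\ell_j)=1/\theta_j$.

The map $f$ is injective on $\overline{\mathbb H}$, a classical fact (Thale, 1956). Indeed, $\operatorname{Im}f(s)$ and $\operatorname{Im}s$ have opposite signs, so by symmetry it suffices to consider $s\ne s'$ in the closed first quadrant. There
$$
\frac{f(s)-f(s')}{s'-s}=\sum_j\frac{2c_j}{(s+\ell_j)(s'+\ell_j)} .
$$
This is positive if both points are real, and has negative imaginary part otherwise. Also $\operatorname{Re}f>0$ on $\overline{\mathbb H}$, and $f(\infty)=0$. So $\Omega=f(\mathbb H)$ is a bounded Jordan domain contained in $\mathbb H$, with rectifiable boundary passing through $0$.

Put $\beta_j=-2c_jf'(\ell_j)=\sum_i4c_ic_j/(\ell_i+\ell_j)^2>0$. Symmetrizing and using (A.1), we obtain
$$
\sum_j\beta_j\ell_j=\mathcal T(\theta,\ell). \tag{D.1}
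$$
Consider
$$
\mathcal U(z)=\frac1\pi\int_\Omega\log|w-z|\,dA(w)-\sum_j\beta_j\log|w_j-z|,
$$
which is continuously differentiable away from the $w_j$. For $z\notin\partial\Omega$, the Cauchy–Pompeiu formula gives
$$
\frac1\pi\int_\Omega\frac{dA(w)}{z-w}=\bar z\,\mathbf 1_\Omega(z)-\frac1{2\pi i}\oint_{\partial\Omega}\frac{\bar w\,dw}{w-z}.
$$
Substitute $w=f(s)$, and note that $\overline{f(s)}=f(-s)$ on the imaginary axis. The integrand becomes $f(-s)f'(s)/(f(s)-z)$, which is $O(|s|^{-3})$ at infinity. Its residue at $\ell_j$ is $\beta_j/(w_j-z)$. If $z=f(s_0)\in\Omega$, there is one further residue, equal to $f(-s_0)$. Hence, with $z=x+iy$,
$$
(\partial_x-i\partial_y)\mathcal U(z)=\mathbf 1_\Omega(z)\big(f(\bar s_0)-f(-s_0)\big).
$$

So $\mathcal U$ is constant outside $\Omega$. At infinity it is a multiple of $\log|z|$ plus $o(1)$, so this constant is zero. In particular $\mathcal U(0)=0$. Inside $\Omega$,
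$$
\partial_y\mathcal U=\operatorname{Im}s_0\sum_j2c_j\big(|s_0-\ell_j|^{-2}-|s_0+\ell_j|^{-2}\big).
$$
The sum is positive, and $\operatorname{Im}s_0$ has the sign opposite to that of $y$. Thus $\mathcal U$ decreases to zero along each vertical ray leaving the real axis, and so $\mathcal U\ge0$ everywhere. By Fubini's theorem,
$$
\frac1\pi\int_\Omega u\,dA-\sum_j\beta_ju(w_j)=\int\big(\mathcal U(z)-\mathcal U(0)\big)\,d\rho(z)\ge0 .
$$
The claim follows from (D.1) and the nonnegativity of $u$ on $\mathbb H\setminus\Omega$. ∎

*Proof of Lemma B.3.* Dividing $F_t$ and $G_t$ by $\sqrt a$, we may assume $a=1$. Stack the blocks $I,F_1\Gamma,\dots,F_t\Gamma$ vertically to form $W_t^A$, whose Gram matrix is $A_t$. Form $W_t^B$ in the same way from the $G_t$. Then
$$
F_t=\big[F_tB_{t-1}^{-1}(W^B_{t-1})^\top\big]W_{t-1}^B .
$$
The bracket has squared Frobenius norm $\operatorname{tr}(F_tB_{t-1}^{-1}F_t^\top)$. The symmetric identity holds for $G_t$.

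Let $W$ be $W_n^A$ stacked on $W_n^B$. Let $W^0$ be obtained from $W$ by keeping the two identity blocks and setting the others to zero. The identities above say that
$$
W=W^0+KW\Gamma,\qquad\|K\|_F^2=J,
$$
where $K$ collects the brackets. The matrix $K$ strictly increases the time index, so it is nilpotent. It also exchanges the two halves, so $\Sigma K\Sigma=-K$ for $\Sigma=\operatorname{diag}(I,-I)$.

The $j$th group of columns of $W$ is $W_{(j)}=(I-\theta_jK)^{-1}W^0_{(j)}$. Let $Z_{(j)}$ be an orthonormal basis for its column space. Then
$$
\det\big(Z_{(j)}^\top W_{(j)}\big)^2=\det(A_n+B_n)_{[j]}\ge e^{\ell_j}. \tag{D.2}
$$
Put $Z=[Z_{(1)},\dots,Z_{(p)}]$, $\bar Z=[Z,\Sigma Z]$ and $\bar W=[W^0,\Sigma W^0]$. Let $O$ be a diagonal matrix of $2r$ independent uniform points of the unit circle, and set
$$
K_O=K+\theta_p^{-1}\bar WO\bar Z^\top,\qquad\text{so that}\qquad\mathbb E\|K_O\|_F^2=J+4r/\theta_p^2 .
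$$
Let $\rho$ be the expected eigenvalue counting measure of $K_O$, and define $u$ as in Lemma D.1. Since $\det(I-K/w)=1$,
$$
u(w)=\mathbb E\log\big|\det\big(I-O\,S(w)\big)\big|,\qquad S(w)=\theta_p^{-1}\bar Z^\top(wI-K)^{-1}\bar W .
$$

This determinant is affine in each diagonal entry of $O$, and its coefficients are, up to sign, the principal minors of $S(w)$. For a uniform point $o$ of the circle, Jensen's formula gives $\mathbb E\log|x+yo|=\log\max\{|x|,|y|\}$. Applying it to one variable at a time, as in Mahler (1962), shows that $u(w)$ is at least the logarithm of the modulus of every principal minor.

The empty minor gives $u\ge0$. The minor for group $j$ in the first half of $S$, together with (D.2) and $\theta_j\ge\theta_p$, gives $u(1/\theta_j)\ge\ell_j/2$. The minor for group $j$ in the second half gives $u(-1/\theta_j)\ge\ell_j/2$, because $(I+\theta_jK)^{-1}=\Sigma(I-\theta_jK)^{-1}\Sigma$. Lemma D.1, applied in each half-plane, yields
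$$
\frac1\pi\int_{\mathbb C}u\,dA\ge2\mathcal T(\theta,\ell/2)=\mathcal T(\theta,\ell).
$$
On the other hand, $\pi^{-1}\int_{|w|\le R}\log|1-z/w|\,dA(w)=|z|^2/2$ whenever $|z|\le R$. By Schur's inequality,
$$
\frac1\pi\int_{\mathbb C}u\,dA=\frac12\int|z|^2d\rho\le\frac12\big(J+4r/\theta_p^2\big).\qquad∎
$$

### D.4 Proof of Lemma B.4

Given Step 1, every vector in Step 2 is a sum of fixed polynomials in $H$ applied to independent standard Gaussian vectors. So the coordinates along an orthonormal eigenbasis of $H$ are independent centered Gaussian processes.

Fix a basis vector with eigenvalue $x\neq0$. Within a pass, the coordinate of $z_t$ is $a_tz_0+\sum_{s=1}^ta_{t-s}g_s$, where
$$
a_0=1,\qquad a_t=x\sum_{s<t}b_{t-s}a_s .
$$

**Growth in one pass.** Put $f_h(s)=\sum_{t\ge1}b_te^{-sht/2}$. Summing geometric series and using $q_j/r\le2$, we have for $s>0$
$$
e^{-h(s+2)/2}f(s)\le f_h(s)\le f(s)\le s^{-1/2},\qquad-\frac{f'(s)}{f(s)}\ge\frac1{s+2}. \tag{D.3}
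$$
The bound $f(s)\le s^{-1/2}$ follows from Cauchy–Schwarz and $\int\phi^2\le1$. With $\bar s=4\theta_1^2$ we have $|x|f_h(\bar s)\le1$. By induction,
$$
|a_t|\le e^{\bar sht/2}\le m^{\bar s\eta^2/2}\qquad(t\le t_0). \tag{D.4}
$$

Suppose $x$ belongs to an active level $j$, so that $\eta\le s_j\le\bar s$. By (D.3), the equation $xf_h(s)=1$ has a solution $s=s_j+o(1)$. Then $a_te^{-sht/2}$ is the probability that a renewal process with step law $xb_te^{-sht/2}$ visits $t$. Since $b_t$ decreases, the hazard rate of this law is at least $1-e^{-sh/2}$. So the probability lies in $[1-e^{-sh/2},1]$. As $h\ge1/L$,
$$
a_{t_0}=e^{s_j\tau/2}m^{o(1)},\qquad\max_{t\le t_0}a_t\le a_{t_0}m^{o(1)}. \tag{D.5}
$$

**Growth over all passes.** Call a probe *matched* if $x$ belongs to its level. Since $D=o(L)$, the noise added when applying $\kappa_j\chi_j^D$ has variance at most $m^{o(1)}$. If $x$ is in level $j$, then $\chi_j(x)^D=m^{o(1)}$. Otherwise $|\chi_j(x)|^D\le(C\delta')^D$, which is smaller than every fixed power of $1/m$.

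As long as all probe coordinates have variance at most $m$, a pass therefore acts as follows.

1. The new coordinate of an unmatched probe is a sum of two terms. One has variance at most $m^{o(1)}$ and is independent of the initial matched coordinates. The other has variance $O(m^{-10})$. Initial unmatched coordinates also have this form.
2. By (D.5), the coordinate $\zeta$ of the matched probe becomes $g(\zeta+\zeta')$. Here $\zeta'$ has the form just described, and $g$ is deterministic with $g^2=e^{(1-\eta)\tau q_j/r}m^{o(1)}$.

The number of passes involving a given probe is within one of $n_0/q_j$, which is bounded for fixed $\eta$. Also $q_j/n_0\le2\eta^2$. So the product of the factors $g^2$ for a matched probe lies between $m^{(1-\eta)(1-2\eta^2)-o(1)}$ and $m^{(1-\eta)(1+2\eta^2)+o(1)}$. By induction over the passes, the variances do stay below $m$.

Two conclusions follow. First, for $x$ in an active level $j$, the vector of final matched coordinates has covariance at least $m^{1-2\eta}I$. Second, by (D.4), for every $x\ne0$ each query has coordinate variance at most
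$$
m^{1-\eta+(2+\bar s)\eta^2+o(1)}\le m^{1-\eta/2},
$$
provided that $\eta$ is small.

**Cost.** The kernel of $H$ is a product of subspaces of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. So (2.4) splits into a kernel part and a range part. There are $m^{o(1)}$ queries and the range has dimension $2r$, so the total range part has expectation $o(1)$.

On the kernel, each response equals its fresh noise. Each query in part 2 of a pass is therefore an isotropic Gaussian vector there, with coordinate variance at most $\sum_tb_t^2\le h\mathcal T(\hat\theta,q/r)$. Since $\mathbb E|\chi_m^2/m-1|\to0$, these queries cost w.h.p. at most
$$
(1+o(1))\,n_0t_0h\,\mathcal T(\hat\theta,q/r)\le(1+o(1))\,rL\,\mathcal T(\hat\theta,q/r).
$$
The coefficients of $\kappa_j\chi_j^D$ are at most one in absolute value. So each query in part 3 has kernel variance at most $2$. There are at most $2p^2Dn_0=o(rL)$ such queries. This proves the cost bound.

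**Overlap.** Form the square matrix of coordinates of the first $k_j'$ probes of level $j$ along $k_j'$ basis vectors of that level. Its rows are independent Gaussian vectors with covariance at least $m^{1-2\eta}I$. With probability at least $1-1/L$, every row is at distance at least $m^{1/2-\eta}/(rL)$ from the span of the others. The smallest singular value is then at least $m^{1/2-\eta}/(r^{3/2}L)$.

The matrix of probes has Frobenius norm at most $m^{1/2+o(1)}$ w.h.p. Hence these $k_j'$ probes are linearly independent, and $|P_jv|\ge m^{-2\eta}|v|$ on their span. ∎
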